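# Spurious Features can be Removed Without Hurting any Group, at the Cost of $\sqrt d$ Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing a spurious feature from an overparameterized model can raise the error of some groups, even if the feature adds no information about the target. Self-training on unlabeled data is known to prevent this when the spurious feature is an exact linear function of the core features, or when only the average error matters. We study arbitrary spurious features and overlapping groups, in noiseless linear regression with $d$ core features. The cost of removal is governed by a number $\chi\in[0,1]$, computable from unlabeled data, that measures how differently the spurious feature behaves across groups. Without labels, the best possible guarantee is that no group's error grows by more than a factor of $1/(1-\chi)$. To hurt no group at all, order $\sqrt{\chi d}$ labels are necessary and sufficient. For Gaussian core features and a bounded number of large groups, this holds for every spurious feature and every trained model. For $G$ groups of probability at least $\gamma$, the worst-case cost is $\Theta(\sqrt{d\log G}/\gamma)$. Finally, for non-linear models, we show that the avoidable harm can be made arbitrarily small with a number of labels that does not depend on the model class.

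## 1 Introduction

Practitioners often need a model to ignore some of its inputs. A toxicity detector should not react to identity terms, and an object classifier should not react to the background. Khani and Liang (2021) showed that dropping such a spurious feature $s$ can be costly even when the core features $z$ determine the target. In an overparameterized model, $s$ shapes the inductive bias, so retraining without it helps some groups and hurts others.

The known remedy is robust self-training (RST), which fits a model that ignores $s$ to the predictions of the *full model*, the one that uses $s$. If $s=\beta^\top z$ exactly, RST reproduces the full model (Khani and Liang, 2021). For a single test distribution, it does not increase the error (Raghunathan et al., 2020). Real spurious features are noisy, and their relation to the core features changes from group to group. Khani and Liang left noisy spurious features as an open direction.

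In this work we allow $s$ to depend on $z$ in any way, and we ask: *what does it take to remove $s$ from a trained model so that no group is worse off?* One can always recover the true parameters, but with $d$ core features this takes $d$ labels, which the overparameterized regime does not provide.

| | Error on group $+$ | Error on group $-$ | Average |
|---|:-:|:-:|:-:|
| Full model, $\hat y=s$ | 2 | 10 | 6 |
| Self-trained model, $\hat y=0$ | 4 | 4 | 4 |

*Table 1: Self-training can double the error of a group. There are two equally likely groups, both with $z\sim\mathcal N(0,I_d)$. In group $\pm$, the spurious feature is $\pm z_1$ plus standard Gaussian noise. The target is $y=2z_1$. If instead $y=-2z_1$, the two groups swap roles and the unlabeled data stay the same.*

Table 1 shows the difficulty. To protect the group that benefits from $s$, we must know the sign of the true weight on $z_1$. Now suppose the target also has a component of squared norm $R$ on the other coordinates. This component acts as noise, and it hides the sign from $n$ labels once $R$ is of order $n$. However, the same labels reveal an $n/d$ fraction of the component, which lowers the error of both groups by $Rn/d\approx n^2/d$. This gain covers the cost of not knowing the sign only when $n$ is at least of order $\sqrt d$.

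We show that this calculation describes the general problem. We define the *conflict* $\chi$ of an instance and prove that it gives the exact limit of label-free removal (Proposition 1). Our main result is that order $\sqrt{\chi d}$ labels are sufficient (Theorem 1) and, on every Gaussian instance, necessary (Theorem 2). The two cases solved earlier have $\chi=0$. The dependence on the number and size of the groups is optimal in the worst case, even for a balanced binary feature (Theorem 3).

We then study multiple spurious features, where one model that uses none of them can match, on every group, the best choice of features for that group (Corollary 2). Finally, we extend the method to non-linear models and noisy targets (Theorem 4).

## 2 Setup

An input $x\sim P$ consists of core features $z\in\mathbb R^d$, spurious features $s$, and possibly group annotations. Until Section 5, the target is $y=\theta^{\star\top}z$. There are $G$ groups, which may overlap. Each group $g$ is a set of inputs with $P(g)\ge\gamma$. We write $P_g$ and $\mathbb E_g$ for conditioning on $g$, and
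$$\mathrm{Err}_g(f)=\mathbb E_g(f(x)-y)^2,\qquad \Sigma_g=\mathbb E_g[zz^\top],\qquad \langle u,v\rangle_g=u^\top\Sigma_gv,\qquad \|v\|_g^2=\langle v,v\rangle_g .$$
We identify a vector $p$ with the model $p^\top z$. Such a model is unaffected by any change in $s$.

The **full model** $M(x)$ is any fixed square-integrable function, for example a minimum-norm interpolator trained earlier on $(z,s)$. A **removal procedure** knows $M$, the groups and $P$. It receives $n$ fresh labeled examples and returns $\hat\theta\in\mathbb R^d$, possibly at random. Knowing $P$ stands for plentiful unlabeled data, and Proposition 2 replaces it by a finite sample. The procedure is **harmless** if, for every $\theta^\star$, with probability at least $1-\delta$,
$$\mathrm{Err}_g(\hat\theta)\le \mathrm{Err}_g(M)\quad\text{for all groups } g .$$
Let $N$ be the smallest $n$ for which a harmless procedure exists, and let $L=\log(2G/\delta)$.

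This definition treats $M$ as a black box. One may also require the output to fit the data on which $M$ was trained, as RST does. Subtracting the part of the target fixed by those data then gives the same problem, with $d$ equal to the number of unseen directions.

Our upper bound uses one regularity condition. It does not restrict the matrices $\Sigma_g$ or the spurious features.

**Assumption 1.** There is $K\ge1$ such that for all $g$, all $v$ and all $r\ge2$,
$$(\mathbb E_g|v^\top z|^r)^{1/r}\le K\sqrt r\,\|v\|_g,\qquad P_g\big(|v^\top z|\ge\|v\|_g/K\big)\ge 3/4 .$$

For example, $K=4$ works when $z$ is a centered Gaussian in each group.

## 3 How Many Labels does Harmless Removal Need?

Consider self-training on group $g$ alone. Let $m_g$ minimize $\mathbb E_g(M-p^\top z)^2$ over $p$, let $\rho_g$ be the minimum value, and put $a_g(p)=\|p-m_g\|_g^2$. By orthogonality, $\mathrm{Err}_g(M)=a_g(\theta^\star)+\rho_g$. The *harm* that $p$ does to group $g$ is therefore
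$$D_g(p):=\mathrm{Err}_g(p)-\mathrm{Err}_g(M)=a_g(p)-\rho_g-2\langle p-m_g,\theta^\star-m_g\rangle_g. \tag{1}$$
Each $m_g$ is harmless for its own group, but we must return one model for all groups.

**Definition 1.** With the convention $0/0=0$, the *conflict* is
$$\chi=\min_{p}\max_g\frac{a_g(p)}{a_g(p)+\rho_g}.$$

The minimum is attained, because the sublevel sets below $1$ are compact modulo $\bigcap_g\ker\Sigma_g$.

As an example, take two groups with a common matrix $\Sigma_g=\Sigma$. In group $g$, let $s$ be $\beta_g^\top z$ plus independent centered noise of variance $\sigma_g^2$. Then every linear full model with non-zero weight on $s$ has
$$\chi=\frac{\|\beta_1-\beta_2\|_\Sigma^2}{\|\beta_1-\beta_2\|_\Sigma^2+(\sigma_1+\sigma_2)^2}.$$
Disagreement between the groups raises the conflict, and noise in $s$ lowers it. Table 1 has $\chi=1/2$.

**Proposition 1** (Unlabeled data is not enough). *The smallest $R\ge1$ for which some $p$ satisfies $\mathrm{Err}_g(p)\le R\cdot\mathrm{Err}_g(M)$ for all $g$ and all $\theta^\star$ is $R=1/(1-\chi)$. If $\chi=1$, there is no finite $R$.*

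All proofs are in Appendix A. The next two theorems are our main result.

**Theorem 1.** *Under Assumption 1, there are $C,c>0$ depending only on $K$, and a removal procedure, with the following property. If $n\ge CL/\gamma$, then for every $\theta^\star$, with probability at least $1-\delta$, every group satisfies*
$$\mathrm{Err}_g(\hat\theta)\le\Big(1+C\,\frac{\chi L}{\gamma n}-c\min\Big\{1,\frac{\gamma n}{d}\Big\}\Big)\mathrm{Err}_g(M). \tag{2}$$
*In particular, $N=O\big((L+\sqrt{\chi dL})/\gamma\big)$.*

The positive term in (2) is the price of compromising between the groups, and it does not involve $d$. The negative term is what the labels teach us about $\theta^\star$. The guarantee is relative, so it also protects groups on which the full model is nearly perfect.

**Theorem 2.** *Let $z$ be a centered Gaussian with non-singular covariance, and let $\delta\le1/32$. Then Assumption 1 holds with $K=5\gamma^{-3/2}$. For every spurious feature, every full model and every family of groups,*
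$$N\ge c_\gamma\min\big\{\chi d,\ \sqrt{\chi d\log(1/\delta)}\big\},$$
*where $c_\gamma>0$ depends only on $\gamma$.*

Since Theorem 2 applies to each instance separately, the two theorems together give a characterization.

**Corollary 1** (Square-root law). *In the setting of Theorem 2, $N=0$ if and only if $\chi=0$. Moreover, up to factors that depend only on $G$, $\gamma$ and $\delta$,*
$$1+N\asymp 1+\sqrt{\chi d}.$$

Thus harmless removal needs only about the square root of the number of labels needed to learn $\theta^\star$. If the training set has size proportional to $d$, a vanishing fraction of it can be held out for this purpose.

### 3.1 Balanced Data does not Lower the Cost

Theorem 1 allows exponentially many groups. Its worst-case dependence on $d$, $G$, $\gamma$ and $\delta$ cannot be improved, even when $s$ is a fair coin.

**Theorem 3.** *Let $G\ge2$, $\gamma\le1/2$, $\delta\le1/32$ and $L\le d$. There is an instance with at most $G$ groups such that*

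- *each group has probability $\gamma$, and $z\sim\mathcal N(0,I_d)$ in each group;*
- *$s$ is a uniform sign independent of $(z,y)$, and $M=s$;*
- *$N\ge c\sqrt{dL}/\gamma$ for an absolute constant $c>0$.*

*The bound also holds for procedures that may return any non-linear function of $z$.*

In this range, for fixed $K\ge4$, the worst-case cost of harmless removal is therefore $\Theta\big(\sqrt{d\log(G/\delta)}/\gamma\big)$.

### 3.2 Multiple Spurious Features

Even when $s=\beta^\top z$, some groups prefer the model trained with $s$ and others prefer the model trained without it. RST matches only the first. With $k$ spurious features there are $2^k$ models to choose from.

The proof of Theorem 1 never uses that the groups share the same $M$. We can therefore list each group once for each model and bound $\chi$ by $1$.

**Corollary 2.** *Let $M_1,\dots,M_J$ be any fixed models, and let $L'=\log(2GJ/\delta)$. Under Assumption 1, $O\big((L'+\sqrt{dL'})/\gamma\big)$ labels suffice to find $\hat\theta$ such that, with probability at least $1-\delta$,*
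$$\mathrm{Err}_g(\hat\theta)\le\min_j\mathrm{Err}_g(M_j)\quad\text{for every group } g.$$

The model $\hat\theta$ reads neither the spurious features nor the group annotations.

## 4 Reweighted Self-Training

The procedure behind Theorem 1 splits the labeled data into three equal batches, one for each step.

**Step 1: find the scale of each group.** Let $\mathrm{med}_g$ be the sample median of $|y-m_g^\top z|$ in group $g$. Set $b_g=\rho_g+K^2\mathrm{med}_g^2$. This estimates $\mathrm{Err}_g(M)$ up to a constant factor.

**Step 2: compromise between the groups.** Let $p_0$ attain the minimum in Definition 1. If $\chi=0$, set $\bar p=p_0$. Otherwise let $\alpha=\min\{1,2\chi\}$ and
$$\mathcal K=\{(1-\alpha)p_0+\alpha\theta:\ a_g(\theta)\le b_g\text{ for all }g\}.$$
Call a group *active* if $\rho_g<16\alpha b_g$. Given weights $\lambda_g>0$ on the active groups, self-training over $\mathcal K$ returns
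$$p_\lambda\in\arg\min_{p\in\mathcal K}\sum_{g\text{ active}}\lambda_g\,\mathbb E_g(M-p^\top z)^2. \tag{3}$$
This model does no harm on the $\lambda$-weighted average, and it has a margin to spare. We use labels only to raise the weights of groups that appear to be hurt. The margin pays for the noise in these updates, which gives harm of order $1/n$ instead of $1/\sqrt n$. The following lemma states the update and defines $\bar p$. Appendix A specifies $S_g$, $X_g$ and $\eta_g$.

**Lemma 1.** *Let $\mathcal K$ be a convex set and let $\zeta\ge0$. For each of at most $G$ indices $g$, let $\eta_g>0$, let $D_g$ be a convex function on $\mathcal K$, and let $S_g$ be a non-negative function on $\mathcal K$. Suppose that:*

1. *for all positive weights $\lambda$, we can find without labels a point $p_\lambda\in\mathcal K$ with $\sum_g\lambda_g\,[D_g(p_\lambda)+S_g(p_\lambda)-\zeta/\eta_g]\le0$;*
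2. *for all $p\in\mathcal K$, one labeled example yields numbers $X_g(p)$ with $\mathbb EX_g(p)=D_g(p)+S_g(p)/2$ and $\eta_g\,\mathbb EX_g(p)^2\le S_g(p)$.*

*Start with $W_g=1$. In round $i=1,\dots,n$, set $\lambda_g=\eta_gW_g$ and $p_i=p_\lambda$. Then draw an example and multiply each $W_g$ by $\phi(\eta_gX_g(p_i))$, where $\phi(t)=1+t+t^2/2$. With probability at least $1-\delta$, the average $\bar p=\frac1n\sum_{i=1}^np_i$ satisfies $D_g(\bar p)\le(\zeta+2L/n)/\eta_g$ for all $g$.*

**Step 3: improve all groups at once.** It remains to gain a relative amount $\gamma n/d$ on every group. The groups may overlap and have very different errors, so we weight the examples.

Go through the groups with $b_g>0$ in increasing order of $b_g$. Keep a group $h$ if at least half of its probability lies outside the groups kept earlier, and call that part $h'$. Define
$$w(x)=\sum_{h\text{ kept}}\frac{\mathbf 1_{h'}(x)}{b_h},\qquad A=\mathbb E[w(x)zz^\top],\qquad u=A^{-1}\,\widehat{\mathbb E}\big[w(x)\,z\,(y-\bar p^\top z)\big],$$
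where $\widehat{\mathbb E}$ averages over the third batch. Return $\hat\theta=\bar p+tu$, where $t$ is a small constant times $\min\{1,\gamma n/d\}$. Directions in which $\bar p$ must not move, or which no group sees, are first projected out, as described in the proof.

All three steps use only second moments and probabilities of $P$, so a polynomial amount of unlabeled data suffices.

**Proposition 2.** *Suppose Assumption 1 holds, and its moment bound extends to all linear combinations of $M$ and the coordinates of $z$. Let $0<\epsilon\le c\sqrt\gamma$. If $P$ is replaced by $C(d+L/\gamma)/(\gamma\epsilon^2)$ unlabeled examples, then (2) holds with $C\epsilon$ added inside the parentheses.*

## 5 Non-linear Models

We now drop linearity and Assumption 1, and we allow label noise. Let $f^\star(x)=\mathbb E[y\mid x]$, and let $\mathcal F$ be a class of functions of $z$. Removal may now have an inherent cost, because $s$ may be informative or $\mathcal F$ may be too small:
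$$\Lambda=\min_{f\in\mathcal F}\max_g\big[\mathrm{Err}_g(f)-\mathrm{Err}_g(f^\star)\big].$$
No procedure can promise every group less harm than $\Lambda$, since $M$ could be $f^\star$.

**Theorem 4.** *(a) Let $y$, $M$ and the functions in $\mathcal F$ take values in $[0,1]$, and let $\mathcal F$ be non-empty, convex and closed in $L_2(P)$. For each $\epsilon\in(0,1)$ there is a procedure that uses $n$ labels and returns $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,*
$$\mathrm{Err}_g(\hat f)\le\mathrm{Err}_g(M)+\frac{\Lambda}{1-\epsilon}+\frac{14L}{\epsilon\gamma n}\quad\text{for all }g.$$

*(b) Let $y$ and $M$ take values in $\{0,1\}$, and suppose $f^\star$ depends only on $z$. There is a procedure that uses $n$ labels and returns a randomized classifier that reads only $z$. With probability at least $1-\delta$, its accuracy on every group is at least that of $M$ minus $5\sqrt{L/(\gamma n)}$.*

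In (a), $\mathcal F$ can be the closure of all ensembles of networks with a given architecture. The complexity of $\mathcal F$ does not appear in the bound. Thus, given enough unlabeled data, the harm caused by the change of inductive bias vanishes at a rate that depends only on the groups.

## 6 Related work and discussion

**Self-training and spurious features.** The closest works are Khani and Liang (2021) and Raghunathan et al. (2020). Proposition 1 shows that label-free guarantees like theirs extend exactly to the instances with $\chi=0$. Xia and Wainwright (2024) bound the average error of self-training with features that are available only during training. Charikar et al. (2024) use the Pythagorean inequality to show that a student from a convex class improves on its teacher on average. Step 2 applies that inequality to each mixture of groups. Lukasik et al. (2021) observed that distillation can hurt subgroups. Wang et al. (2023) reweight classes during distillation to improve the worst class, whereas we compare every group with its own baseline.

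**Learning with many groups.** Multi-group learning competes with a baseline on every group (Blum and Lykouris, 2020; Tosh and Hsu, 2022; Okoroafor, 2026). Its predictors may consult group membership and call the baselines, so they do not remove $s$. Multi-distribution learning returns a single model, but pays for the complexity of the model class (Haghtalab et al., 2022). Wegel et al. (2025) move part of this cost to unlabeled data. Their method first learns the optimal predictor of each group, which here takes order $d$ labels.

Lemma 1 uses the game between a learner and group weights from this literature. It combines it with second-order multiplicative weights (Gaillard et al., 2014) and the function $\phi$ of Catoni (2012). For one group and $J$ baselines, its rate is the aggregation rate $(\log J)/n$ of Tsybakov (2003).

**Other square-root thresholds.** Order $\sqrt d$ labels also suffice to estimate the error of the best linear model (Dicker, 2014; Kong and Valiant, 2018). Those procedures return a number, and ours must return a model. Our threshold comes from balancing the two terms in (2).

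## 7 Conclusion

We showed that a spurious feature can be removed from a trained model without hurting any group, and that this takes order $\sqrt{\chi d}$ labels. Exact harmlessness is proved for noiseless linear targets, and the non-linear guarantee has a vanishing slack. Groups must be recognizable in unlabeled data, so groups defined through $y$ are not covered. Two questions remain open: the optimal amount of unlabeled data, and the exact dependence on the family of groups for each individual instance.

## A Missing proofs

The constants $C,c>0$ may change from line to line. They depend only on $K$ in the upper bounds, and they are absolute in the lower bounds.

### Proof of Proposition 1

Fix $p$ and $g$. Let $a=\|p-m_g\|_g$ and $t=\|\theta^\star-m_g\|_g$. Then $\mathrm{Err}_g(M)=t^2+\rho_g$ and $\mathrm{Err}_g(p)\le(a+t)^2$.

If $a=0$, the factor $1$ suffices. If $a>0$, equality holds for $\theta^\star=m_g+(t/a)(m_g-p)$. By Cauchy–Schwarz, the required factor is then
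$$\sup_{t>0}\frac{(a+t)^2}{t^2+\rho_g}=1+\frac{a^2}{\rho_g}=\Big(1-\frac{a^2}{a^2+\rho_g}\Big)^{-1},$$
which is infinite if $\rho_g=0$. Maximize over $g$ and minimize over $p$. ∎

### Proof of Lemma 1

Condition on the earlier rounds. By condition 2, at the point $p_i$,
$$\mathbb E\,\phi(\eta_gX_g)\le1+\eta_g(D_g+S_g),\qquad \mathbb E\,\phi(-\eta_gX_g)\le1-\eta_gD_g\le e^{-\eta_gD_g}.$$
By the first inequality and condition 1, the expectation of $\sum_gW_g$ grows by a factor of at most $1+\zeta$ per round. The weights are positive. Hence, by Markov's inequality, with probability at least $1-\delta/2$ all final weights are at most $e^{n\zeta+L}$.

Next, $\phi(t)\phi(-t)=1+t^4/4\ge1$, so $1/\phi(t)\le\phi(-t)$. The second inequality then shows that $\exp\big(\eta_g\sum_iD_g(p_i)\big)/W_g$ is a supermartingale started at $1$. With probability at least $1-\delta/2$, its final value is at most $e^L$ for all $g$.

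On both events, $\eta_g\sum_iD_g(p_i)\le n\zeta+2L$. Convexity of $D_g$ completes the proof. ∎

### Proof of Theorem 1

Write $e_g=\mathrm{Err}_g(M)$. Each step fails with probability at most $\delta/3$, and we condition on the success of the earlier steps. Using $n/3$ and $\delta/3$ in place of $n$ and $\delta$ changes only constants.

**Step 1.** Let $v=\theta^\star-m_g$, so that $y-m_g^\top z=v^\top z$. Under $P_g$, each of the events $|v^\top z|\ge\|v\|_g/K$ and $|v^\top z|\le2\|v\|_g$ has probability at least $3/4$. Since $n\ge CL/\gamma$, Chernoff and union bounds show that every group receives enough examples to ensure $\|v\|_g/K\le\mathrm{med}_g\le2\|v\|_g$. Thus
$$e_g\le b_g\le4K^2e_g .$$
In particular, $\rho_g\le b_g$ and $a_g(\theta^\star)\le b_g$.

**Step 2.** We prove that, for all $g$,
$$\mathrm{Err}_g(\bar p)\le\Big(1+\frac{C\chi L}{\gamma n}\Big)e_g\qquad\text{and}\qquad\mathrm{Err}_g(\bar p)\le8b_g. \tag{4}$$
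If $\chi=0$, this follows from (1). So let $\chi>0$.

The definition of $p_0$ gives $(1-\chi)a_g(p_0)\le\chi\rho_g$, and hence
$$(1-\alpha)a_g(p_0)\le\alpha\rho_g/2. \tag{5}$$
By the triangle inequality, every $p\in\mathcal K$ satisfies
$$a_g(p)\le2(1-\alpha)^2a_g(p_0)+2\alpha^2b_g\le\alpha\rho_g+2\alpha^2b_g. \tag{6}$$
So $a_g(p)\le3b_g$ and $\mathrm{Err}_g(p)\le(\sqrt3+1)^2b_g\le8b_g$.

*Inactive groups are not hurt by any $p\in\mathcal K$.* This is clear if $b_g=0$. Otherwise $16\alpha b_g\le\rho_g\le b_g$. Then $\alpha\le1/16$, and (6) gives $a_g(p)\le\frac98\alpha\rho_g$. By (1),
$$D_g(p)\le a_g(p)+2\sqrt{a_g(p)b_g}-\rho_g\le\Big(\tfrac9{128}+2\sqrt{\tfrac9{128}}-1\Big)\rho_g\le0 .$$

For the active groups we apply Lemma 1 with $\zeta=0$ and
$$S_g(p)=\frac{a_g(p)}{\alpha}+\frac{\rho_g}2,\qquad \eta_g=\frac{\gamma}{245K^4\alpha b_g}.$$

*Condition 1.* Let $p=p_\lambda$. The point $q=(1-\alpha)p_0+\alpha\theta^\star$ lies in $\mathcal K$. First-order optimality in (3) therefore gives
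$$\sum_g\lambda_g\langle p-m_g,p-q\rangle_g\le0.$$
We have $p-q=\alpha(p-\theta^\star)+(1-\alpha)(p-p_0)$, and
$$2\langle p-m_g,p-\theta^\star\rangle_g=D_g(p)+a_g(p)+\rho_g,\qquad 2\langle p-m_g,p-p_0\rangle_g\ge a_g(p)-a_g(p_0).$$
Substituting these and using (5),
$$0\ge\sum_g\lambda_g\big[\alpha D_g(p)+a_g(p)+\alpha\rho_g/2\big]=\alpha\sum_g\lambda_g\big[D_g(p)+S_g(p)\big].$$

*Condition 2.* Define $X_g(p)=a_g(p)-\rho_g+S_g(p)/2+Y_g$, where
$$Y_g=\frac{2\cdot\mathbf 1_g(x)}{P(g)}\,\big((p-m_g)^\top z\big)\big(m_g^\top z-y\big).$$
By (1), $\mathbb EX_g=D_g+S_g/2$. The non-random part of $X_g$ has absolute value at most $\frac32S_g$. Since $g$ is active, (6) gives $S_g\le26\alpha b_g$. Cauchy–Schwarz and Assumption 1 with $r=4$ give
$$\mathbb EY_g^2\le64K^4a_g(p)b_g/\gamma\le64K^4\alpha b_gS_g/\gamma.$$
Hence $\mathbb EX_g^2\le\frac92S_g^2+2\,\mathbb EY_g^2\le245K^4\alpha b_gS_g/\gamma=S_g/\eta_g$.

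Lemma 1 now gives $D_g(\bar p)\le C\alpha b_gL/(\gamma n)$, which proves (4).

**Step 3.** Let $\Delta=\theta^\star-\bar p$, so that $\|\Delta\|_g^2\le8b_g$.

We first remove degenerate directions. Let $H$ consist of the vectors $v$ that are orthogonal to $\bigcap_g\ker\Sigma_g$ and have $\|v\|_g=0$ whenever $b_g=0$. Up to a vector that affects no group, $\Delta$ lies in $H$. We carry out Step 3 inside $H$, replacing $z$ by its orthogonal projection onto $H$. Groups with $b_g=0$ then keep error zero, and we ignore them from now on.

By Assumption 1, every event $E$ with $P_g(E)\ge1/3$ satisfies
$$\mathbb E_g[\mathbf 1_E\,(v^\top z)^2]\ge\|v\|_g^2/(12K^2). \tag{7}$$
Each part $h'$ is at least half of $h$. Also, $w\ge1/b_g$ on at least half of every group $g$. Indeed, either $g$ is kept, or half of it is covered by earlier parts $h'$, which have $b_h\le b_g$. So (7) gives
$$\sum_{h\text{ kept}}P(h)\frac{\|v\|_h^2}{b_h}\le C\,v^\top Av,\qquad \frac{\|v\|_g^2}{b_g}\le\frac C\gamma\,v^\top Av\quad\text{for all }g. \tag{8}$$
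In particular, $A$ is invertible on $H$, and $\mathbb Eu=\Delta$.

Let $\xi=A^{1/2}(u-\Delta)$. Fix a unit vector $o$ and put $v=A^{-1/2}o$. Then $o^\top\xi$ is the centered sample mean of $U=w(x)(v^\top z)(\Delta^\top z)$. The parts $h'$ are disjoint. So for integers $r\ge2$, Cauchy–Schwarz, Assumption 1 and both parts of (8) give
$$\mathbb E|U|^r\le\sum_{h\text{ kept}}P(h)\Big(\frac{2K^2r\|v\|_h\|\Delta\|_h}{b_h}\Big)^r\le(Cr)^r\sum_{h\text{ kept}}P(h)\Big(\frac{\|v\|_h^2}{b_h}\Big)^{r/2}\le(Cr)^r\gamma^{-(r-2)/2}.$$

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). It states that if $\mathbb E|U|^r\le\frac{r!}2\sigma^2B^{r-2}$ for all integers $r\ge2$, then the mean of $n$ independent copies deviates from $\mathbb EU$ by more than $\sigma\sqrt{2\tau/n}+B\tau/n$ with probability at most $2e^{-\tau}$. Here $\sigma=C$ and $B=C/\sqrt\gamma$. Integrating the tail,
$$\|o^\top\xi\|_{L_r}\le C\sqrt{r/n}\qquad\text{for }1\le r\le\gamma n. \tag{9}$$
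Let $\Gamma$ be an independent standard Gaussian vector in $H$. Conditioning first on $\xi$ and then on $\Gamma$,
$$c\sqrt r\,\big\|\,\|\xi\|\,\big\|_{L_r}\le\|\Gamma^\top\xi\|_{L_r}\le C\sqrt{r/n}\,\sqrt{d+r}. \tag{10}$$

By (8), $\|u-\Delta\|_g^2\le Cb_g\|\xi\|^2/\gamma$. It follows that $\langle u-\Delta,\Delta\rangle_g$ is a fixed linear functional of $\xi$ with norm at most $Cb_g/\sqrt\gamma$. Take $r=\log(6G/\delta)$ in (9) and (10), and apply Markov's inequality to $\|\xi\|$ and to these $G$ functionals. With probability at least $1-\delta/3$, for all $g$,
$$\|u-\Delta\|_g^2\le Ce_g\max\Big\{1,\frac d{\gamma n}\Big\},\qquad|\langle u-\Delta,\Delta\rangle_g|\le Ce_g\sqrt{\frac L{\gamma n}}\le\frac{e_g}8 . \tag{11}$$
Finally, $\theta^\star-\hat\theta=(1-t)\Delta-t(u-\Delta)$. For a small enough constant in the definition of $t$,
$$\mathrm{Err}_g(\hat\theta)\le(1-t)\,\mathrm{Err}_g(\bar p)+\frac{te_g}4+\frac{te_g}4\le\Big(1+\frac{C\chi L}{\gamma n}-\frac t2\Big)e_g.\qquad∎$$

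### Proof of Proposition 2

Split the unlabeled data into three parts. We use the following fact (Vershynin, 2012, Theorem 5.39). If a random vector in $\mathbb R^{d'}$ satisfies the moment bound of Assumption 1, then $C(d'+\tau)/\epsilon^2$ samples estimate the second moments of all its linear functionals within a factor $1\pm\epsilon$, with probability at least $1-2e^{-\tau}$.

*First part.* It estimates every $P(g)$, and every $\mathbb E_gf^2$ with $f\in\mathrm{span}(z,M)$, within a factor $1\pm\epsilon$. Run Steps 1 and 2 with the empirical quantities, doubling $b_g$ and shrinking $\eta_g$ by a constant factor. By Proposition 1, the empirical conflict satisfies $1-\hat\chi\ge(1-\chi)\frac{1-\epsilon}{1+\epsilon}$, so $\hat\chi\le\chi+2\epsilon$.

The deterministic inequalities of Step 2 now hold for the empirical harm $\hat D_g$. We have $\mathbb EX_g=\tilde D_g+S_g/2$, where
$$\tilde D_g(p)=\hat a_g(p)-\hat\rho_g-2\frac{P(g)}{\hat P(g)}\langle p-\hat m_g,\theta^\star-\hat m_g\rangle_g$$
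is convex. On $\mathcal K$, all second moments involved are $O(b_g)$. So $D_g$, $\hat D_g$ and $\tilde D_g$ differ by at most $C\epsilon b_g$. Since $\eta_gb_g$ does not depend on $g$, Lemma 1 applies to $\tilde D_g$ with $\zeta/\eta_g=C\epsilon b_g$. This gives (4), with $C\epsilon$ added to the factor and with $8$ replaced by $C$.

*Second part.* It selects the kept groups. For each $g$ and each union $E$ of at most $3/\gamma$ groups, it estimates $P_g(E)$ within $1/6$. There are at most $(G+1)^{3/\gamma+1}$ such probabilities, so $CL/\gamma$ examples per group suffice. By induction, every kept part has $P(h')\ge P(h)/3\ge\gamma/3$, and so at most $3/\gamma$ groups are ever kept. Thus (8) still follows from (7), with a third in place of a half. The subspace $H$ is known, since the empirical and true $\Sigma_g$ have the same kernels.

*Third part.* By (7), the moment bound holds conditionally on each $h'$, with a larger constant. So we obtain $\hat A$ with $(1-\epsilon)A\preceq\hat A\preceq(1+\epsilon)A$. Using $\hat A$ in place of $A$ replaces $\xi$ by $T\xi+(T-I)A^{1/2}\Delta$, where $T=A^{1/2}\hat A^{-1}A^{1/2}$ and $\|T-I\|\le2\epsilon$.

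The first term obeys (9) and (10). The second has norm at most $C\epsilon$, because $\Delta^\top A\Delta\le C\sum_{h\text{ kept}}P(h)\le C$. By (8), it changes $u$ by at most $C\epsilon\sqrt{b_g/\gamma}$ in $\|\cdot\|_g$. For $\epsilon\le c\sqrt\gamma$, the norm bound and the bound $e_g/8$ in (11) therefore remain valid. ∎

### Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto the span of the core features of the $n$ labeled examples. We first prove a more general statement.

**Lemma 2.** *Suppose $\kappa^{-1}I\preceq\Sigma_g\preceq\kappa I$ for all $g$, and $\mathbb E\,\Pi\preceq(k/d)I$ for some $k>0$. If $\delta\le1/32$ and a harmless procedure with $n$ labels exists, then*
$$k\ge c\,\kappa^{-4}\min\big\{\chi d,\sqrt{\chi d\log(1/\delta)}\big\}.$$

*Proof.* We may assume $\chi>0$.

*Two conflicting groups.* Let $h$ be a group with the smallest $\rho_h$. Taking $p=m_h$ in Definition 1 gives a group $g$ with $\tau:=\|m_g-m_h\|>0$ and $\chi\rho_g\le\kappa\tau^2$. Put $V=\tau^2+\rho_g+\rho_h$, so that $\chi V\le3\kappa\tau^2$. Define
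$$v=\frac V{\tau^2}(m_g-m_h),\qquad\mu_g=m_g+\Sigma_g^{-1}v,\qquad\mu_h=m_h-\Sigma_h^{-1}v,\qquad\sigma^2=\frac V{12\kappa k}.$$
Then $\|\mu_g-\mu_h\|\le3\kappa V/\tau$. For $j\in\{g,h\}$, let $Q_j$ be the experiment in which $\theta^\star\sim\mathcal N(\mu_j,\sigma^2I)$.

*One of them is hurt.* Given the inputs, the labels are equivalent to $\Pi\theta^\star$. So both vectors $\nu_j=\Pi(\theta^\star-\mu_j)$ are functions of the data. Under $Q_j$, given the data and $\hat\theta$, the law of $\theta^\star$ is symmetric about $\mu_j+\nu_j$.

By (1), $D_j(\hat\theta)$ is affine in $\theta^\star$. Let $\bar D_j$ be its value at $\theta^\star=\mu_j+\nu_j$. If $\bar D_j>0$, then group $j$ is hurt with conditional probability at least $1/2$. Hence
$$Q_j(\bar D_j>0)\le2\delta. \tag{12}$$
Completing the square in (1) gives
$$\bar D_g\ge-\rho_g-2v^\top(\hat\theta-m_g)-\kappa\|\nu_g\|^2,\qquad\bar D_h\ge-\rho_h+2v^\top(\hat\theta-m_h)-\kappa\|\nu_h\|^2.$$
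When we add these, $\hat\theta$ cancels. Since $v^\top(m_g-m_h)=V$,
$$\bar D_g+\bar D_h>V-\kappa\big(\|\nu_g\|^2+\|\nu_h\|^2\big). \tag{13}$$

*The experiments are hard to tell apart.* Let $\omega=\Pi(\mu_g-\mu_h)/\sigma$, so that $\nu_h=\nu_g+\sigma\omega$. Then
$$\mathbb E\|\omega\|^2\le\frac kd\cdot\frac{9\kappa^2V^2}{\tau^2\sigma^2}\le\ell:=\frac{324\kappa^4k^2}{\chi d}.$$
If $\ell>k$, the lemma follows. So assume $\ell\le k$, and consider the event
$$\mathcal E=\{\|\omega\|^2\le4\ell,\quad\|\nu_g\|^2\le4k\sigma^2,\quad\omega^\top\nu_g\le0\}.$$
Under $Q_g$, given the inputs, $\nu_g\sim\mathcal N(0,\sigma^2\Pi)$. By Markov's inequality, the first two conditions hold together with probability at least $1/2$. By the symmetry of $\nu_g$, $Q_g(\mathcal E)\ge1/4$.

On $\mathcal E$ we have $\|\nu_h\|^2\le\|\nu_g\|^2+4\ell\sigma^2$. This has two consequences. First, $\|\nu_g\|^2+\|\nu_h\|^2\le12k\sigma^2=V/\kappa$, so by (13) one of $\bar D_g,\bar D_h$ is positive. Second, the likelihood ratio of the data satisfies
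$$\frac{dQ_h}{dQ_g}=\exp\Big(\frac{\|\nu_g\|^2-\|\nu_h\|^2}{2\sigma^2}\Big)\ge e^{-2\ell}.$$
With (12), we get $4\delta\ge e^{-2\ell}Q_g(\mathcal E)\ge e^{-2\ell}/4$. Therefore $\ell\ge\frac12\log\frac1{16\delta}\ge\frac1{10}\log\frac1\delta$, which proves the lemma. ∎

We now prove the theorem. An invertible linear change of $z$ affects neither $\chi$ nor $N$, so let $z\sim\mathcal N(0,I)$. For a unit vector $v$, we have $P(|v^\top z|<\gamma/4)\le\gamma/4$. Since $P(g)\ge\gamma$,
$$P_g(|v^\top z|\ge\gamma/4)\ge\tfrac34,\qquad\tfrac3{64}\gamma^2\le\|v\|_g^2\le\tfrac1\gamma,\qquad(\mathbb E_g|v^\top z|^r)^{1/r}\le\sqrt{r/\gamma}\quad(r\ge2).$$
These bounds give Assumption 1 with $K=5\gamma^{-3/2}$, and the first condition of Lemma 2 with $\kappa=22/\gamma^2$. By rotation invariance, $\mathbb E\,\Pi\preceq(n/d)I$. Apply Lemma 2 with any $k>n$, and let $k$ decrease to $n$. ∎

### Proof of Theorem 3

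Let $z\sim\mathcal N(0,I_d)$ with probability $2\gamma$, and let $z=0$ otherwise. Let $s$ be an independent uniform sign, and let $M=s$. For a unit vector $v$, define the group $g_v=\{s\,v^\top z>0\}$.

This group has probability $\gamma$. Within it, $z\sim\mathcal N(0,I_d)$ and $s=\mathrm{sign}(v^\top z)$. Hence $m_{g_v}=c_0v$ and $\rho_{g_v}=1-c_0^2$, where $c_0=\sqrt{2/\pi}$. By rotation invariance, $\mathbb E\,\Pi\preceq(k/d)I$ for every $k>2\gamma n$.

All groups have the same law of $z$. Replacing a non-linear output by its best linear approximation under this law therefore raises no group's error. So it is enough to consider linear outputs.

*Dependence on $\delta$.* The two groups $g_v$ and $g_{-v}$ have $\chi=c_0^2$. Lemma 2 gives $\gamma n\ge c\sqrt{d\log(1/\delta)}$.

*Dependence on $G$.* Let $G'=\min\{G,\lfloor e^{d/4096}\rfloor\}$. If $G'<256$, then $G$ is bounded by an absolute constant, because $\log G\le d$. In that case the first bound suffices. Otherwise $\log(G'/128)\ge c\log G$.

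By Hoeffding's inequality for random sign vectors, there is a set $\mathcal V$ of $G'$ unit vectors with pairwise inner products at most $1/32$. Use the groups $g_v$ with $v\in\mathcal V$. Draw $v$ uniformly from $\mathcal V$, and then draw $\theta^\star\sim\mathcal N(6v,\sigma^2I)$ with $\sigma^2=1/(4k)$. The harm to $g_v$ is
$$D_{g_v}(\hat\theta)=\|\hat\theta\|^2-2(\hat\theta-c_0v)^\top\theta^\star-1 .$$
Let $\nu=\Pi(\theta^\star-6v)$, and let $\bar D$ be this harm evaluated at $6v+\nu$ in place of $\theta^\star$. As in (12), a harmless procedure has $\bar D>0$ with probability at most $2\delta$. By Markov's inequality, $\|\nu\|>1$ with probability at most $1/4$. So with probability at least $1/2$,
$$0\ge\bar D\ge\|\hat\theta\|^2-2\|\hat\theta\|-12v^\top\hat\theta+10c_0-1>3\|\hat\theta\|-12v^\top\hat\theta,$$
where we used $10c_0-1>25/4$.

On this event, $v$ belongs to the list $\{v'\in\mathcal V:v'^\top\hat\theta>\|\hat\theta\|/4\}$. If the list has $j$ members, the squared norm of their sum lies between $j^2/16$ and $j+j^2/32$. Hence $j\le32$. By Fano's inequality for lists, the mutual information between $v$ and the data is at least
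$$\tfrac12\log(G'/32)-\log2=\tfrac12\log(G'/128).$$
On the other hand, the inputs are independent of $v$, so this information is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(6\Pi v,\sigma^2\Pi)\,\big\|\,\mathcal N(0,\sigma^2\Pi)\big)\le\frac{18k}{d\sigma^2}=\frac{72k^2}d .$$
Therefore $\gamma n\ge c\sqrt{d\log G}$. The harder of the two instances proves the theorem. ∎

### Proof of Theorem 4

**(a)** Here $\langle\cdot,\cdot\rangle_g$ denotes the inner product of $L_2(P_g)$. The minima below exist because $\mathcal F$ is weakly compact. Let $f$ attain $\Lambda$, so that $\|f-f^\star\|_g^2\le\Lambda$ for all $g$. We apply Lemma 1 with
$$\mathcal K=\mathcal F,\qquad D_g(p)=\mathrm{Err}_g(p)-\mathrm{Err}_g(M),\qquad S_g(p)=\epsilon\|p-M\|_g^2,\qquad\eta_g=\epsilon\gamma/7 .$$
Let $p_\lambda$ minimize $\sum_g\lambda_g\|p-M\|_g^2$ over $\mathcal F$. For every $p$,
$$D_g(p)+\|p-M\|_g^2=2\langle p-M,p-f^\star\rangle_g\le2\langle p-M,p-f\rangle_g+(1-\epsilon)\|p-M\|_g^2+\frac\Lambda{1-\epsilon}.$$
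At $p=p_\lambda$, optimality gives $\sum_g\lambda_g\langle p-M,p-f\rangle_g\le0$. So condition 1 holds with $\zeta/\eta_g=\Lambda/(1-\epsilon)$. The procedure does not need to know $\zeta$.

For condition 2, take
$$X_g=\frac{\mathbf 1_g(x)}{P(g)}\Big[(p-y)^2-(M-y)^2+\frac\epsilon2(p-M)^2\Big].$$
The bracket is at most $\frac52|p-M|$ in absolute value. Hence $\mathbb EX_g^2\le\frac{25}{4\gamma}\|p-M\|_g^2\le S_g/\eta_g$, and Lemma 1 gives the claim.

**(b)** Let $\mathcal K$ contain all measurable functions $p(z)\in[0,1]$, read as the probability of predicting $1$. The loss of accuracy on group $g$ is $D_g(p)=\mathbb E_g[(p-M)(1-2y)]$.

Put $w=\sum_g\lambda_g\mathbf 1_g/P(g)$ and $p_\lambda(z)=\mathbb E[wM\mid z]/\mathbb E[w\mid z]$, with $0/0=0$. Since $f^\star$ depends only on $z$,
$$\sum_g\lambda_gD_g(p_\lambda)=\mathbb E\big[w\,(p_\lambda-M)(1-2f^\star)\big]=0 .$$
Let $\epsilon=\sqrt{6L/(\gamma n)}$. The claim is trivial if $\epsilon>1$. Otherwise take $S_g=\epsilon$, $\eta_g=\epsilon\gamma/3$, $\zeta=\epsilon\eta_g$ and
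$$X_g=\frac{\mathbf 1_g(x)}{P(g)}(p-M)(1-2y)+\frac\epsilon2 .$$
Then $\mathbb EX_g^2\le3/\gamma$, so both conditions of Lemma 1 hold. It gives
$$D_g(\bar p)\le\epsilon+\frac{6L}{\epsilon\gamma n}\le5\sqrt{\frac L{\gamma n}}.\qquad∎$$
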